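\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\epsdag}{\epsilon^{\dagger}}

\begin{document}
\begin{center}
{\LARGE\bfseries Wasserstein Robustness Is a Welfare Weight: Product Line Design and Pricing under Log-Concave Demand\par}
\vspace{0.8em}
Claude. Autonomous unpublished manuscript
\end{center}
\medskip

\noindent\textbf{Abstract}\par\smallskip

\textbf{Problem definition.}
\citet{liu2026} observe that buyers' welfare appears in the dual of Wasserstein-robust product line design. They argue that a firm guarding its revenue is thereby led to serve its customers. For a general random utility model, their guarantee is that welfare is at least the radius. We ask in what exact sense a robust firm cares about its customers when it chooses both products and prices.

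\textbf{Methodology/results.}
Let utility be quasi-linear and prices unrestricted. Let choice probabilities be log-concave and locally Lipschitz in prices, as they are under logit, probit, and every log-concave taste density. We prove that each robust-optimal line maximizes nominal profit plus a social welfare function. This function does not depend on costs, and it gives every buyer a weight of at least $\alpha=1-\lambda\log(1+1/\lambda)$, where $\lambda$ is the dual multiplier. Hence no feasible line that leaves all buyers as well off has a higher value of profit plus $\alpha$ times welfare. The result is global. It allows any number of attributes, infinite catalogs, and cardinality constraints, and it extends with a smaller weight to heavier tails. The weight is best possible and rises toward one with the radius. If the line is unconstrained and the classical problem needs no ironing, every buyer weakly gains from robustness.

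\textbf{Managerial implications.}
In these markets, choosing a radius amounts to choosing a minimum weight on customers. The assumptions matter. With three separated customer segments, robustness can lower both nominal profit and the utility of every buyer. Under a cardinality constraint, it can lower aggregate welfare even when demand is log-concave.

\smallskip
{\small\noindent\textbf{Keywords:} Distributionally Robust Optimization, Ramsey Pricing, Log-Concavity, Multidimensional Screening.\par}

\section{Introduction}\label{sec:intro}

In product line design (PLD), a firm decides which variants to sell, and at what prices, to customers whose tastes differ. A firm that knows the taste distribution excludes some customers and degrades what it sells to others \citep{mussa1978}. The standard benchmark for a more generous firm is the Ramsey planner, who maximizes profit plus a positive multiple of buyers' welfare \citep{armstrong2018}.

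\citet{liu2026} suggest that caution alone can make a firm generous. Their firm maximizes worst-case revenue over an $\ell_1$-Wasserstein ball around a nominal random utility maximization (RUM) model. The dual of this distributionally robust optimization (DRO) problem contains buyers' welfare with a positive coefficient. They call the resulting effect ``doing well by doing good.''

The sign of that coefficient does not settle the matter. The dual also subtracts a second term, with the same coefficient, which is buyers' welfare at inflated prices. A price cut raises both terms, and either can dominate. We give a one-product example in which the robust firm charges more than the classical firm, so that the firm and all of its customers lose.

This paper proves the alignment for a class of demand systems that includes the standard parametric ones. Suppose that choice probabilities are log-concave in prices and that the firm sets prices freely. Then each robust-optimal line maximizes
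\[
\text{nominal profit}\ +\ \alpha\cdot\text{buyers' welfare}\ +\ D,
\qquad \alpha=1-\lambda\log(1+1/\lambda).
\]
Here $\lambda$ is the dual multiplier, and $D\ge0$ is a term that never falls when all buyers become weakly better off. The robust firm is therefore a planner who gives each buyer a weight of at least $\alpha$. We assume no concavity of profit, and we do not solve the design problem.

\subsection{Main Contributions}

Throughout, utility is quasi-linear and prices are decision variables.

\begin{itemize}
\item \textbf{A sharp alignment theorem.} Theorem~\ref{thm:align} establishes the representation above for any compact catalog, any continuous cost, and any constraint on the offered set that permits dropping products. It covers $\kappa$-concave demand for every $\kappa>-1$, with a weight that depends on $\kappa$. Log-concavity is the case $\kappa=0$. In these markets, a feasible change that harms no buyer costs the firm at least $\alpha$ per unit of welfare that it creates. The weight cannot be raised for any $\kappa\in(-1,1]$.

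\item \textbf{A buyer-by-buyer comparison in multidimensional screening.} Under the same demand assumption, and for unconstrained lines, Theorem~\ref{thm:each} bounds the total loss of the buyers who are hurt by robustness. The bound is the gap between the classical problem and its first-order relaxation, divided by $\alpha$. When the gap is zero, no buyer is hurt. No condition is placed on the robust solution.

\item \textbf{Aggregate guarantees.} Under log-concave demand, the robust line attains at least $1-1/e$ of the optimal Ramsey objective with weight $\alpha$, and this constant is sharp. Buyers receive at least $\sqrt{\epsilon\,\epsdag/e}$, where $\epsilon$ is the radius and $\epsdag$ is the first-best surplus (Theorem~\ref{thm:agg}).

\item \textbf{A characterization of equal weights.} Consider an unconstrained finite catalog whose utilities have a positive log-concave density. The planner's welfare function depends only on aggregate welfare, for all multipliers, exactly when the identity of a customer's best product is independent of its net utility at all prices. Logit is an example. In this case all prices fall weakly as the radius grows (Theorem~\ref{thm:equal}).
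\end{itemize}

\subsection{Related Literature}

The first related stream is robust assortment planning. \citet{rusmevichientong2012} show that an unconstrained logit assortment grows with the uncertainty set. \citet{liu2023} connect Wasserstein robustness with buyers' welfare for a single product and a share-of-choice objective. \citet{sumida2021} give welfare an explicit weight in the logit assortment problem.

The closest study is \citet{liu2026}. We take from it the ambiguity set, the dual formula, the monotonicity of the multiplier, and the question. Our analysis differs in three respects. First, they select among products with given revenues, while we also optimize prices, and our proofs use this freedom. Second, their general guarantee is a floor of $\epsilon$ on aggregate welfare, and their comparison of welfare across radii concerns unconstrained logit. We identify a welfare function that the firm maximizes along with profit, and we compare individual buyers. Third, we allow a continuum of attribute profiles, a direction that they leave open.

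A second stream studies robust pricing. \citet{bergemann2011} show that a maxmin seller of one good lowers the price as ambiguity grows. \citet{li2019} and \citet{ma2026} study selling mechanisms under ambiguity about the value distribution. \citet{kambhampati2025} obtains efficient quality provision from a lexicographic refinement of the maxmin criterion. For many goods, \citet{madarasz2017} and \citet{hart2025} show that discounting an optimal menu makes it approximately robust. A discount helps all buyers by construction, but it does not describe the exact robust optimum. To our knowledge, the efficiency of that optimum in multiproduct markets has not been established before.

We use several known tools. The concavity of choice probabilities is due to \citet{caplin1991}, who build on \citet{prekopa1973} and \citet{borell1975}. The transport description of a RUM model appears in \citet{chiong2016}. Our passage from prices to quantities is an instance of the duality of \citet{toland1978}. The role of proportional quantity changes in Ramsey pricing is developed by \citet{armstrong2018}, and the independence property in Theorem~\ref{thm:equal} is studied by \citet{lindberg1995}. Theorem~\ref{thm:each} uses a lattice comparison in the manner of \citet{topkis1978}. The new ingredient is the inequality in Theorem~\ref{thm:align}(a).

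\subsection{Organization}

Section~\ref{sec:model} describes the market. Section~\ref{sec:dro} introduces the robust model and states the alignment theorem. Section~\ref{sec:buyers} derives its consequences for buyers, and Section~\ref{sec:limits} shows where they stop. Section~\ref{sec:con} concludes. The appendix contains the proofs.

\section{The Classical Model}\label{sec:model}

A customer has a taste vector $\theta\in\mathbb R^d$. Its distribution $Q$ has a density and a finite mean. The catalog is a compact set $\A\subset\mathbb R^d$ of attribute profiles, and $0\in\A$ is the outside option. The unit cost $c:\A\to\mathbb R$ is continuous, with $c(0)=0$. A general RUM model with $d$ products is the case $\A=\{0,e_1,\ldots,e_d\}$, where $\theta_i$ is the utility of product $i$ relative to the outside option.

A \emph{line} is a lower semicontinuous price schedule $p:\A\to\mathbb R\cup\{+\infty\}$ with $p(0)=0$. It offers the nonzero profiles whose prices are finite. It is \emph{feasible} if the offered set belongs to a nonempty family $\mathcal L$ that is closed under taking subsets. A cardinality bound is one example. Customer $\theta$ obtains
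\[
u_p(\theta):=\max_{x\in\A}\{\theta^\top x-p(x)\}\ \ge 0 .
\]
The function $u_p$ is convex and Lipschitz. Almost every customer therefore has a unique choice $x_p(\theta)=\nabla u_p(\theta)$. Nominal profit and buyers' welfare are
\[
R(p):=\E[p(x_p)-c(x_p)],\qquad W(p):=\E[u_p].
\]
The Ramsey problem with weight $a\in[0,1]$ has value
\[
T(a):=\sup_{p\text{ feasible}}\{R(p)+aW(p)\}.
\]
The classical PLD problem is the case $a=0$. The first-best surplus is $\epsdag:=T(1)$.

A line that offers finitely many profiles $x_1,\ldots,x_n$ is identified with its price vector $p\in\mathbb R^n$. Write $q_i(p)$ for the probability that $x_i$ is chosen. On $\mathbb R^n$, the function $W$ is convex and continuously differentiable, with $\nabla W=-q$.

\begin{definition}[$\kappa$-Concave Demand]\label{def:kappa}
Let $\kappa>-1$. Demand is \emph{$\kappa$-concave} if the following holds for every finite set of nonzero profiles. Each $q_i$ is locally Lipschitz on $\mathbb R^n$, the set $\{q_i>0\}$ is convex, and $q_i^\kappa/\kappa$ is concave on that set. For $\kappa=0$, we replace $q_i^\kappa/\kappa$ by $\log q_i$ and call demand \emph{log-concave}.
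\end{definition}

A sufficient condition is due to \citet{caplin1991}. Let $\kappa<1/d$ and $\gamma=\kappa/(1-d\kappa)$. Suppose that the density $f$ has convex support, on which $f^\gamma/\gamma$ is concave ($\log f$ if $\gamma=0$). The Pr\'ekopa--Borell theorem then gives
\[
Q\bigl((1-t)B+tB'\bigr)\ge\bigl[(1-t)Q(B)^\kappa+tQ(B')^\kappa\bigr]^{1/\kappa}
\]
for $t\in[0,1]$ and convex sets $B,B'$ of positive measure, with the geometric mean when $\kappa=0$. The buyers of $x_i$ are described by inequalities that are jointly linear in $(\theta,p)$, so $q_i$ has the required concavity. It is Lipschitz because each nonzero linear function of $\theta$ has a bounded density. Indeed, its distribution function $F$ and the complement $1-F$ are both $\kappa$-concave, which bounds $F'$ on each side of the median.

Demand is thus log-concave under logit, under probit with any nonsingular covariance, and under mixed logit with Gaussian coefficients on nonprice attributes. The same holds for tastes that are uniform on a convex body. Student tastes with $\nu>1$ degrees of freedom give $\kappa=-1/\nu$.

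\section{The Distributionally Robust Model and Its Planner}\label{sec:dro}

Section~\ref{sec:dro:model} adds prices to the model of \citet{liu2026}. Section~\ref{sec:dro:planner} rewrites it in terms of quantities, without any concavity assumption. Section~\ref{sec:dro:align} states the main result.

\subsection{The DRO Model with Prices}\label{sec:dro:model}

A finite line induces a distribution of the utilities $\theta^\top x-p(x)$ of its products and the outside option. Let $R_\epsilon(p)$ be the lowest expected profit over all distributions within $\ell_1$-Wasserstein distance $\epsilon$ of this one, with ties broken against the firm. For $\lambda>0$, write
\[
\beta:=\frac{\lambda}{1+\lambda},\qquad
p^\lambda:=c+\frac{p-c}{\beta},\qquad
G_\lambda(p):=\lambda\bigl[W(p)-W(p^\lambda)\bigr].
\]
The dual formula of \citet[Proposition 1]{liu2026}, with margins in place of revenues, is
\begin{equation}\label{eq:dual}
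R_\epsilon(p)=\sup_{\lambda>0}\{G_\lambda(p)-\lambda\epsilon\}.
\end{equation}
We take \eqref{eq:dual} as the definition of robust profit for all lines. The robust PLD problem is
\[
\text{[DRO]}\qquad V_\epsilon:=\sup_{p\text{ feasible},\ \lambda>0}\{G_\lambda(p)-\lambda\epsilon\}.
\]
We assume $0<\epsilon<\epsdag$ throughout and call a maximizer $(p^*,\lambda)$ an \emph{optimal pair}.

\begin{lemma}[Existence]\label{lem:exist}
We have $V_\epsilon>0$. An optimal pair exists if $\A$ is finite, if $\mathcal L$ is a cardinality bound, or if $\mathcal L$ imposes no constraint.
\end{lemma}

\subsection{The Planner's Welfare Function}\label{sec:dro:planner}

For a probability measure $m$ on $\A$, let
\[
\Omega(m):=\sup\{\E[\theta^\top X]:\ \theta\sim Q,\ X\sim m\}.
\]
This is the largest gross value that customers can obtain from the output mix $m$. Let $m_p$ be the distribution of $x_p(\theta)$. Let $m^\beta:=\beta m+(1-\beta)\delta_0$ be the mix in which every product's output is cut to the fraction $\beta$. Define
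\begin{equation}\label{eq:psi}
\Delta_\beta(p):=\frac{\Omega(m_p^\beta)}{\beta}-\Omega(m_p),
\qquad
\Psi_\lambda(p):=W(p)-\lambda\Delta_\beta(p).
\end{equation}
When output is cut, the remaining units can go to the customers who value them most. The term $\Delta_\beta$ measures the resulting rise in value per unit. The function $\Psi_\lambda$ depends on a line only through the utilities $u_p$, and it does not involve costs. Write
\[
H_\lambda:=\sup_{p\text{ feasible}}\{R(p)+\Psi_\lambda(p)\}.
\]

\begin{proposition}[Quantity Reformulation]\label{prop:planner}
For every line $p$, the value $\Psi_\lambda(p)$ is nonincreasing in $\lambda$ and tends to $W(p)$ as $\lambda\to0$. Moreover,
\[
G_\lambda(p)\le\beta\,[R(p)+\Psi_\lambda(p)]
\qquad\text{and}\qquad
\sup_{p\text{ feasible}}G_\lambda(p)=\beta H_\lambda .
\]
Consequently, if $(p^*,\lambda)$ is an optimal pair, then $p^*$ maximizes $R+\Psi_\lambda$ over feasible lines.
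\end{proposition}

Proposition~\ref{prop:planner} alone does not show any concern for buyers. That requires $\Psi_\lambda$ to rise when buyers become better off.

\subsection{The Alignment Theorem}\label{sec:dro:align}

Under $\kappa$-concave demand, define
\begin{equation}\label{eq:alpha}
\ell:=\int_1^{1+1/\lambda}t^{-1-\kappa}\,dt,
\qquad
\alpha(\lambda):=1-\lambda\ell .
\end{equation}
Thus $\ell=(1-\beta^\kappa)/\kappa$, and $\ell=\log(1/\beta)$ when $\kappa=0$. The number $\lambda\ell$ is the average of $t^{-1-\kappa}$ over $[1,1+1/\lambda]$. Hence $\alpha(\lambda)$ lies in $(0,1)$, decreases in $\lambda$, and tends to one as $\lambda\to0$.

\begin{theorem}[Alignment of Robust Profit and Buyers' Welfare]\label{thm:align}
Suppose that demand is $\kappa$-concave for some $\kappa>-1$.
\begin{itemize}
\item[(a)] Let $\lambda>0$, and let $p,p'$ be lines with $u_{p'}\ge u_p$ almost surely. Then
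\[
\Psi_\lambda(p')-\Psi_\lambda(p)\ \ge\ \alpha(\lambda)\,[W(p')-W(p)].
\]
In particular, $\alpha(\lambda)W\le\Psi_\lambda\le W$.
\item[(b)] Let $(p^*,\lambda)$ be an optimal pair. Every feasible line $p$ with $u_p\ge u_{p^*}$ almost surely satisfies
\begin{equation}\label{eq:pareto}
R(p)+\alpha(\lambda)W(p)\ \le\ R(p^*)+\alpha(\lambda)W(p^*).
\end{equation}
\end{itemize}
\end{theorem}

Part (a) gives the representation in the introduction, with $D=\Psi_\lambda-\alpha W$. For part (b), consider a regulator who values a unit of buyers' welfare at $\alpha$ units of profit. The regulator may cut prices, add products, or replace the entire line, provided that no buyer loses. No such intervention improves on the robust firm's own choice.

The proof combines three facts. Let $\rho$ be prices at which every product sells the fraction $\beta$ of its volume at $p$. The envelope theorem gives $\partial_i\Delta_\beta=\sum_j(\rho_j-p_j)\,\partial_iq_j$. Symmetry of cross-price effects turns this sum over all products into the derivative of the single demand $q_i$ in the direction $\rho-p$. Concavity of $q_i$ bounds that derivative below by $-\ell q_i$. This bound holds at almost every price vector, whether optimal or not. It can therefore be integrated, which makes the conclusion global.

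\begin{corollary}[Robustness Cannot Hurt Some Buyers without Helping Others]\label{cor:some}
Suppose that demand is $\kappa$-concave. Let $(p^*,\lambda)$ be an optimal pair, and let $p^0$ solve the classical problem. If $u_{p^*}\le u_{p^0}$ almost surely, then $u_{p^*}=u_{p^0}$ almost surely.
\end{corollary}

The next result relates the weight to the radius.

\begin{proposition}[Weight and Radius]\label{prop:radius}
Suppose that demand is $\kappa$-concave, and select an optimal pair for each radius. Then $\alpha(\lambda)$ is nondecreasing in $\epsilon$ and tends to one as $\epsilon\to\epsdag$. Moreover,
\begin{equation}\label{eq:radius}
(1-\beta)^2H_\lambda\ge\epsilon .
\end{equation}
Under log-concave demand, $\alpha(\lambda)\ge\frac12\sqrt{\epsilon/\epsdag}$.
\end{proposition}

Under log-concave demand, a radius of $4\%$ of the first-best surplus thus gives every buyer a weight of at least $10\%$.

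\section{Consequences for Buyers}\label{sec:buyers}

We first compare individual buyers. We then bound aggregate outcomes and determine when all buyers are weighted equally.

\subsection{Buyer-by-Buyer Comparison}

The profit of a line equals $J(u_p)$, where
\[
J(u):=\E[\theta^\top\nabla u-u-c(\nabla u)].
\]
The first-order approach to screening drops the requirement that $u$ be convex. Its value at weight $a$ is
\[
\bar T(a):=\sup\{J(u)+a\E[u]:\ u\ge0\text{ Lipschitz},\ \nabla u\in\A\text{ a.e.}\}\ \ge\ T(a).
\]
We say that the problem with weight $a$ \emph{needs no ironing} if $\bar T(a)=T(a)$. This is a real restriction in several dimensions \citep{rochet1998}, so we state a bound that also applies when it fails.

\begin{theorem}[Bound on the Harm to Buyers]\label{thm:each}
Suppose that demand is $\kappa$-concave and that $\mathcal L$ imposes no constraint. Let $(p^*,\lambda)$ be an optimal pair, and let $p^a$ solve the Ramsey problem with a weight $a\in[0,\alpha(\lambda))$. Then
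\[
\E\bigl[(u_{p^a}-u_{p^*})_+\bigr]\ \le\ \frac{\bar T(a)-T(a)}{\alpha(\lambda)-a}.
\]
In particular, if the classical problem needs no ironing, then every customer in the support of $Q$ weakly prefers $p^*$ to every classical optimum.
\end{theorem}

The ironing condition concerns only the benchmark. The robust problem need not be solved, and it may itself require ironing.

For example, let an additive buyer have independent uniform values on $[0,1]$ for at most six costless goods, and let the firm sell any bundles or lotteries. \citet{giannakopoulos2018} prove that a certain menu of bundle prices maximizes $J$ among all absolutely continuous $u\ge0$ whose partial derivatives are at most one. The classical problem therefore needs no ironing, and robustness weakly benefits every customer at every radius. The next proposition gives examples in every dimension. It uses the integration along rays of \citet{armstrong1996}.

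\begin{proposition}[A Class without Ironing]\label{prop:norm}
Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. Suppose that $Q$ has a log-concave density that depends only on $\|\theta\|$. Suppose also that $\A$ is a centered $\|\cdot\|_*$-ball, that $c\ge0$ depends only on $\|x\|_*$, and that $\mathcal L$ imposes no constraint. Then $\bar T(a)=T(a)$ for every $a\in[0,1)$.
\end{proposition}

In this class, each buyer does at least as well under the robust firm as under any Ramsey planner whose weight is below $\alpha(\lambda)$.

\subsection{Aggregate Guarantees}

The following bounds allow any feasible family and need no condition on ironing.

\begin{theorem}[Profit and Welfare Guarantees]\label{thm:agg}
Suppose that demand is $\kappa$-concave. Let $(p^*,\lambda)$ be an optimal pair, and put $\alpha=\alpha(\lambda)$.
\begin{itemize}
\item[(a)] We have $V_\epsilon\ge\beta T(\alpha)-\lambda\epsilon$, and
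\[
R(p^*)\ge\beta\,T(\alpha),\qquad
W(p^*)\ge\max\Bigl\{(1-\beta)\,T(\alpha),\ \sqrt{\epsilon\,T(\alpha)}\Bigr\}.
\]
\item[(b)] If $\kappa=0$, then
\[
R(p^*)+\alpha W(p^*)\ \ge\ \bigl(1-\beta\log(1/\beta)\bigr)\,T(\alpha)\ \ge\ (1-1/e)\,T(\alpha).
\]
\item[(c)] If $\kappa=0$, then $T(a)\ge e^{a-1}\epsdag$ for every $a\in[0,1]$. Consequently,
\[
R(p^*)+W(p^*)\ge e^{\alpha-1}\epsdag,\qquad W(p^*)\ge\sqrt{\epsilon\,\epsdag/e}.
\]
\end{itemize}
\end{theorem}

The first inequality in part (a) is the ``doing well'' side of the alignment. Welfare that a line could deliver adds to the profit that the firm can guarantee, at the rate $\alpha\beta$. For small radii, part (c) raises the order of the welfare floor from $\epsilon$ to $\sqrt\epsilon$. Its case $a=0$ says that a classical multiproduct firm earns at least $1/e$ of the first-best surplus. This extends a familiar bound for one good with a monotone hazard rate \citep[see][]{dhangwatnotai2015}.

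\subsection{Equal Weights}

In general, the robust firm gives some buyers more weight than others. The next theorem identifies the markets in which only aggregate welfare matters.

\begin{theorem}[Characterization of Equal Weights]\label{thm:equal}
Let $\A=\{0,e_1,\ldots,e_d\}$, let $\mathcal L$ impose no constraint, and let $Q$ have a positive log-concave density on $\mathbb R^d$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\lambda>0$, the value $\Psi_\lambda(p)$ depends on $p\in\mathbb R^d$ only through $W(p)$.
\item[(ii)] For every $p\in\mathbb R^d$, the variables $\arg\max_i(\theta_i-p_i)$ and $\max_i(\theta_i-p_i)$ are independent.
\end{itemize}
Under these conditions, every optimal pair offers all products at a common margin. This margin is below the classical margin and is nonincreasing in $\epsilon$. Moreover, \eqref{eq:pareto} holds for every line with $W(p)\ge W(p^*)$.
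\end{theorem}

Condition (ii) holds for logit shocks on the products together with any independent log-concave outside utility. In such a market, raising the radius moves the firm along the efficient frontier of profit and aggregate welfare, and every buyer weakly gains along the way.

\section{Limits of the Alignment}\label{sec:limits}

The following examples show that the constants are sharp and that two natural strengthenings are false.

\begin{proposition}[Sharpness and Counterexamples]\label{prop:limits}
Each statement holds with zero costs.
\begin{itemize}
\item[(a)] For each $\kappa\in(-1,1]$, there is a one-product market with $\kappa$-concave demand in which, at every radius, \eqref{eq:pareto} fails for every weight above $\alpha(\lambda)$.
\item[(b)] The constant $1-1/e$ in Theorem~\ref{thm:agg}(b) cannot be increased.
\item[(c)] There are a one-product market with three customer segments and a radius at which every robust-optimal price exceeds the classical price. Nominal profit and almost every customer's utility are then strictly lower.
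\item[(d)] There are a two-product market with a log-concave density, a cardinality bound of one, and a radius at which robustness lowers buyers' welfare from $0.9$ to less than $0.6$.
\end{itemize}
\end{proposition}

Part (c) shows that the alignment is not a consequence of the Wasserstein dual alone. It can fail for a slightly smoothed empirical distribution. Part (d) shows that a positive weight on every buyer need not raise the sum of utilities when one product must replace another.

\section{Conclusion}\label{sec:con}

When demand is log-concave and prices are free, a Wasserstein-robust firm maximizes nominal profit plus a welfare function that gives every buyer a weight of at least $1-\lambda\log(1+1/\lambda)$. Its line cannot be improved for the buyers as a whole, without hurting any of them, at a lower cost per unit of welfare. If the line is unconstrained and the classical problem needs no ironing, every buyer weakly gains.

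We leave two questions open. The first is whether aggregate welfare is monotone in the radius for unconstrained lines with a convex catalog, convex costs, and log-concave tastes. The second is which parts of the theory survive when prices are fixed in advance, since Proposition~\ref{prop:planner} relies on repricing.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

\section{Preliminaries}\label{app:prelim}

We often use the identities $\lambda(1-\beta)=\beta$ and $\lambda/\beta=1+\lambda=1/(1-\beta)$.

\emph{Transport duality.} For every line $\rho$, we have $\theta^\top x\le u_\rho(\theta)+\rho(x)$, with equality at $x=x_\rho(\theta)$. Hence
\begin{equation}\label{eq:weak}
\Omega(m)\le W(\rho)+\int\rho\,dm,\qquad\text{with equality if }m=m_\rho .
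\end{equation}
Suppose that $m$ puts masses $q_1,\ldots,q_n$ on nonzero profiles $x_1,\ldots,x_n$ and the remaining mass on $0$. Kantorovich duality \citep[Theorem 5.10]{villani2009} states that the bound is then tight over prices for these profiles. Applied to $m^\beta$, it gives
\begin{equation}\label{eq:strong}
\Omega(m^\beta)/\beta=\inf_{\rho\in\mathbb R^n}\{W(\rho)/\beta+q^\top\rho\}.
\end{equation}
Let $y=\max\{0,-\rho_1,\ldots,-\rho_n\}$ and $K=\max_i|\E\theta^\top x_i|$. Then $W(\rho)\ge y-K$, and $\sum_iq_i\le1$ gives
\begin{equation}\label{eq:coercive}
W(\rho)/\beta+q^\top\rho\ \ge\ (1/\beta-1)\,y+\sum_iq_i(\rho_i)_+-K/\beta .
\end{equation}

\emph{Continuity.} Let $X\sim m$ and $X'\sim m'$ be jointly distributed. Gluing this coupling to any coupling of $Q$ with $m$ or $m'$ shows that, for every $N>0$,
\begin{equation}\label{eq:cont}
|\Omega(m)-\Omega(m')|\le N\,\E|X-X'|+\operatorname{diam}(\A)\,\E\bigl[|\theta|\,\mathbb I\{|\theta|>N\}\bigr].
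\end{equation}
Suppose that $u_{p_k}\to u_p$ pointwise. Gradients of convergent convex functions converge almost everywhere, so $x_{p_k}\to x_p$ almost surely. Dominated convergence and \eqref{eq:cont} show that $W$, $R$, $\Delta_\beta$, and $\Psi_\lambda$ at $p_k$ converge to their values at $p$.

\emph{Finite approximation.} Given a line $p$, choose a countable dense subset of the graph $\{(x,p(x)):p(x)<\infty\}$. Let $F_k\ni0$ be increasing finite sets of profiles that eventually contain each profile in this subset. Let $p_k$ equal $p$ on $F_k$ and $+\infty$ elsewhere. Then $u_{p_k}\to u_p$ pointwise, and $p_k$ is feasible if $p$ is. The sets $F_k$ can be chosen to serve two given lines at once.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:planner}}

Fix a line $p$, and write $m=m_p$ and $C=\int c\,dm$. By \eqref{eq:weak}, $R(p)+W(p)=\Omega(m)-C$. Therefore
\begin{equation}\label{eq:marginal}
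R(p)+\Psi_\lambda(p)=\frac{\Omega(m)-\Omega(m^\beta)}{1-\beta}-C .
\end{equation}
Mixing couplings shows that $\beta\mapsto\Omega(m^\beta)$ is concave on $[0,1]$. The right side of \eqref{eq:marginal} is thus nonincreasing in $\beta$. By \eqref{eq:cont}, it tends to $\Omega(m)-C$ as $\beta\to0$. This proves the first claim.

Apply \eqref{eq:weak} to the measure $m^\beta$ and the line $p^\lambda$. It gives $\Omega(m^\beta)\le W(p^\lambda)+\beta C+R(p)$. Substituting in \eqref{eq:marginal},
\[
\beta[R(p)+\Psi_\lambda(p)]
=\lambda\bigl[\Omega(m)-\Omega(m^\beta)-(1-\beta)C\bigr]
\ge\lambda\bigl[W(p)-W(p^\lambda)\bigr]=G_\lambda(p).
\]

For the reverse bound on the supremum, let $p$ be finite and feasible, and let $\eta>0$. By \eqref{eq:strong}, there are prices $\rho$ for the same profiles with
\[
W(\rho)\le\Omega(m^\beta)-\beta\int\rho\,dm+\eta .
\]
The line $\tilde p=c+\beta(\rho-c)$ is feasible, and $\tilde p^{\lambda}=\rho$. By \eqref{eq:weak},
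\[
W(\tilde p)\ge\Omega(m)-(1-\beta)C-\beta\int\rho\,dm .
\]
Subtracting gives $G_\lambda(\tilde p)\ge\beta[R(p)+\Psi_\lambda(p)]-\lambda\eta$. By finite approximation and continuity, $H_\lambda$ equals the supremum over finite feasible lines. Hence $\sup G_\lambda=\beta H_\lambda$.

Finally, an optimal pair satisfies $\beta H_\lambda=G_\lambda(p^*)\le\beta[R(p^*)+\Psi_\lambda(p^*)]\le\beta H_\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:exist}}

By Proposition~\ref{prop:planner}, $V_\epsilon=\sup_\lambda\lambda[(1-\beta)H_\lambda-\epsilon]$, and $H_\lambda\uparrow\epsdag$ as $\lambda\downarrow0$. Hence $V_\epsilon>0$. A customer facing $p^\lambda$ can keep her choice under $p$ or leave, so
\begin{equation}\label{eq:Gbound}
G_\lambda(p)\le\min\{R(p),\ \lambda W(p)\}.
\end{equation}

We next remove negative margins. Let $r=p-c$, and fix $\theta$. Let $A(t)$ and $B(t)$ be the suprema of $\theta^\top x-c(x)-t\,r(x)$ over $\{r<0\}$ and $\{r\ge0\}$, respectively. Then $A$ is nondecreasing and $B$ is nonincreasing. Writing $\vee$ for the maximum,
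\[
u_p-u_{p^\lambda}
\le\bigl(A(1)\vee B(1)\bigr)-\bigl(A(1)\vee B(1/\beta)\bigr)
\le\bigl(A(0)\vee B(1)\bigr)-\bigl(A(0)\vee B(1/\beta)\bigr).
\]
The last expression is the same difference for the margins $r_+$. We may therefore take a maximizing sequence with margins $r_k\ge0$.

Along this sequence, $R$ and $W$ lie in $[0,\epsdag]$. By \eqref{eq:Gbound} and $V_\epsilon>0$, the multipliers eventually lie in a compact subset of $(0,\infty)$. Pass to a subsequence on which they converge and on which the epigraphs of $r_k$ converge in the Hausdorff metric on $\A\times[0,\infty]$. The limit is the epigraph of the margins of a line. This line is feasible in each of the three stated cases. The utilities at both price levels converge pointwise, so the limit is an optimal pair. \qed

\subsection{Proof of Theorem~\ref{thm:align}}

By \eqref{eq:psi} and \eqref{eq:alpha}, $\Psi_\lambda-\alpha(\lambda)W=\lambda(\ell W-\Delta_\beta)$. Part (a) therefore asserts that
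\begin{equation}\label{eq:key}
\Delta_\beta(p')-\ell W(p')\ \le\ \Delta_\beta(p)-\ell W(p).
\end{equation}

\emph{Finite lines.} Fix nonzero profiles $x_1,\ldots,x_n$. We show that $\Delta_\beta-\ell W$ is nondecreasing in each coordinate of $p\in\mathbb R^n$. For $L>0$, define
\[
\Gamma_L(p):=\min_{\rho\in(-\infty,L]^n}\{W(\rho)/\beta+q(p)^\top\rho\},
\qquad
Z_L(p):=\Gamma_L(p)-W(p)-p^\top q(p)-\ell W(p).
\]
Compare \eqref{eq:coercive} with the value at $\rho=0$. The minimum is attained, and all minimizers lie in a compact box that does not depend on $p$. Since $q$ is locally Lipschitz, so are $\Gamma_L$ and $Z_L$.

Let $p$ be a point at which $q$ and $\Gamma_L$ are differentiable. By Rademacher's theorem, almost every point qualifies. Let $\rho$ be a minimizer at $p$. Each coordinate of $\rho$ can be decreased, so the first-order condition gives
\begin{equation}\label{eq:foc}
q_i(\rho)\ge\beta q_i(p),\qquad i=1,\ldots,n .
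\end{equation}
The function $p'\mapsto W(\rho)/\beta+q(p')^\top\rho-\Gamma_L(p')$ is nonnegative and vanishes at $p$. Hence $\partial_i\Gamma_L(p)=\sum_j\rho_j\,\partial_iq_j(p)$. The Jacobian of $q=-\nabla W$ is symmetric wherever $q$ is differentiable. It follows that
\begin{equation}\label{eq:deriv}
\partial_iZ_L(p)=\sum_j(\rho_j-p_j)\,\partial_iq_j(p)+\ell q_i(p)
=\nabla q_i(p)^\top(\rho-p)+\ell q_i(p).
\end{equation}

If $q_i(p)=0$, then $p$ minimizes $q_i$, and \eqref{eq:deriv} equals zero. Suppose that $q_i(p)>0$, so that $q_i(\rho)>0$ by \eqref{eq:foc}. Let $g(y)=y^\kappa/\kappa$, or $g(y)=\log y$ if $\kappa=0$. The function $g$ is increasing, and $g\circ q_i$ is concave on $\{q_i>0\}$. Therefore
\[
g(\beta q_i(p))\le g(q_i(\rho))\le g(q_i(p))+q_i(p)^{\kappa-1}\,\nabla q_i(p)^\top(\rho-p).
\]
Since $g(\beta y)-g(y)=-\ell y^\kappa$, we obtain $\nabla q_i(p)^\top(\rho-p)\ge-\ell q_i(p)$.

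Thus $\partial_iZ_L\ge0$ almost everywhere, for every $i$. A locally Lipschitz function with this property is nondecreasing in each coordinate. By \eqref{eq:weak} and \eqref{eq:strong}, $Z_L\to\Delta_\beta-\ell W$ pointwise as $L\to\infty$. This proves \eqref{eq:key} for $p'\le p$ in $\mathbb R^n$.

\emph{General lines.} Suppose that $u_{p'}\ge u_p$ almost surely. The line $\min\{p,p'\}$ has utility $\max\{u_p,u_{p'}\}$, which equals $u_{p'}$ almost surely. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So $\min\{p,p'\}$ and $p'$ have the same $W$ and $\Delta_\beta$, and we may assume that $p'\le p$ everywhere.

Restrict both lines to common finite sets $F_k$, as in Section~\ref{app:prelim}, and cap their prices on $F_k$ at $N>0$. The finite case applies to the resulting pair. Letting $N\to\infty$ and then $k\to\infty$ gives \eqref{eq:key} by continuity.

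The line that offers nothing has $u=0$ and $\Psi_\lambda=0$. Comparing with it gives $\Psi_\lambda\ge\alpha(\lambda)W$. The bound $\Psi_\lambda\le W$ follows from Proposition~\ref{prop:planner}.

\emph{Part (b).} Proposition~\ref{prop:planner} and part (a) give
\[
R(p^*)-R(p)\ \ge\ \Psi_\lambda(p)-\Psi_\lambda(p^*)\ \ge\ \alpha(\lambda)[W(p)-W(p^*)].
\]
This is \eqref{eq:pareto}. \qed

\subsection{Proof of Corollary~\ref{cor:some}}

Apply \eqref{eq:pareto} to $p^0$. Since $R(p^0)\ge R(p^*)$ and $\alpha(\lambda)>0$, we get $W(p^0)\le W(p^*)$. The nonnegative variable $u_{p^0}-u_{p^*}$ therefore has mean zero. \qed

\subsection{Proof of Proposition~\ref{prop:radius}}

Let $\lambda_1,\lambda_2$ be the multipliers at radii $\epsilon_1<\epsilon_2$. As in \citet{liu2026}, adding the two optimality inequalities gives $(\epsilon_2-\epsilon_1)(\lambda_1-\lambda_2)\ge0$. Hence $\lambda$ is nonincreasing in $\epsilon$, and $\alpha(\lambda)$ is nondecreasing.

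Let $0<\lambda'<\lambda$ and $\beta'=\lambda'/(1+\lambda')$. Proposition~\ref{prop:planner} gives $H_{\lambda'}\ge H_\lambda$, so
\[
\beta H_\lambda-\lambda\epsilon=V_\epsilon\ge\beta'H_\lambda-\lambda'\epsilon .
\]
Since $\lambda-\lambda'=(\beta-\beta')/[(1-\beta)(1-\beta')]$, letting $\lambda'\uparrow\lambda$ proves \eqref{eq:radius}.

As $H_\lambda\le\epsdag$, we obtain $1-\beta\ge\sqrt{\epsilon/\epsdag}$. Hence $\lambda\to0$ and $\alpha(\lambda)\to1$ as $\epsilon\to\epsdag$. For $\kappa=0$, the inequality $\log(1/\beta)\le(1-\beta)/\sqrt\beta$ gives $\alpha(\lambda)\ge1-\sqrt\beta\ge(1-\beta)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:each}}

Write $u=u_{p^a}$, $u^*=u_{p^*}$, and $J_a(v)=J(v)+a\E[v]$. The line $\min\{p^a,p^*\}$ is feasible and has utility $\max\{u,u^*\}\ge u^*$. By \eqref{eq:pareto},
\[
(\alpha(\lambda)-a)\,\E[(u-u^*)_+]\ \le\ J_a(u^*)-J_a(\max\{u,u^*\}).
\]
At almost every $\theta$, the value--gradient pairs of $\max\{u,u^*\}$ and $\min\{u,u^*\}$ are those of $u$ and $u^*$ in some order. Hence the right side equals $J_a(\min\{u,u^*\})-J_a(u)$. The function $\min\{u,u^*\}$ is nonnegative and Lipschitz, and its gradient lies in $\A$ almost everywhere. The right side is therefore at most $\bar T(a)-T(a)$.

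If this gap is zero, then $u^*\ge u$ almost surely. Continuity extends the inequality to the support of $Q$. \qed

\subsection{Proof of Proposition~\ref{prop:norm}}

Write $c(x)=k(\|x\|_*)$, and let $\bar y$ be the radius of $\A$. The variable $s=\|\theta\|$ is independent of $\theta/s$ and has a log-concave density $g$. Let $S$ be its survival function. The hazard rate $g/S$ is nondecreasing. Put
\[
b(s):=\min\{sg(s),\ (1-a)S(s)\},\qquad
\psi(s):=s-\frac{b(s)}{g(s)}=\Bigl(s-(1-a)\frac{S(s)}{g(s)}\Bigr)_+ .
\]
The function $\psi$ is nondecreasing and vanishes exactly on an initial interval $[0,s_0]$. On that interval $(sS)'=S-sg\ge0$, so $b=(sS)(g/S)$ is nondecreasing. Beyond it, $b=(1-a)S$. Hence $-db\le(1-a)g\,ds$, and $b$ vanishes at both ends of the support.

Let $u$ be admissible for $\bar T(a)$, and let $u'$ be its derivative in $s$ along a ray. Since $u\ge0$, integration by parts gives $\int u'b\,ds\le(1-a)\int ug\,ds$. Also, $\theta^\top\nabla u=su'$ and $u'\le\|\nabla u\|_*$ almost everywhere. Therefore
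\[
J(u)+a\E[u]\ \le\ \E\bigl[\psi(s)u'-k(\|\nabla u\|_*)\bigr]
\ \le\ \E\max_{0\le y\le\bar y}\{\psi(s)y-k(y)\}.
\]
Choose a nondecreasing maximizer $y(s)$ that is zero on $[0,s_0]$, and extend it monotonically beyond the support. The function $u(\theta)=\int_0^{\|\theta\|}y(s)\,ds$ makes both inequalities tight. It is convex, its minimum is zero, and its subgradients lie in $\A$. It is thus the utility of the line given by its convex conjugate. \qed

\subsection{Proof of Theorem~\ref{thm:agg}}

\emph{Parts (a) and (b).} Theorem~\ref{thm:align}(a) gives $H_\lambda\ge T(\alpha)$, and Proposition~\ref{prop:planner} gives $G_\lambda(p^*)=\beta H_\lambda$. This proves the bound on $V_\epsilon$. By \eqref{eq:Gbound} and \eqref{eq:radius},
\begin{equation}\label{eq:split}
R(p^*)\ge\beta H_\lambda,\qquad
W(p^*)\ge(1-\beta)H_\lambda\ge\sqrt{\epsilon H_\lambda}.
\end{equation}
This proves part (a). Part (b) follows from $\beta+\alpha(1-\beta)=1-\beta\ell$ and $\beta\log(1/\beta)\le1/e$.

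\emph{Part (c).} The case $a=1$ is trivial, so let $b=1-a>0$. Take a finite feasible line $p$ and drop its unsold products. Let $m=m_p$, let $q>0$ be its sales vector, and let $c$ denote the vector of its costs. For $s>0$, define
\[
P(s):=e^s\,\Omega\bigl(m^{e^{-s}}\bigr)-q^\top c
=\min_{\rho\in\mathbb R^n}\{e^sW(\rho)+q^\top(\rho-c)\}.
\]
By \eqref{eq:coercive}, a minimizer $\rho_s$ exists. It is a feasible line with sales $q(\rho_s)=e^{-s}q$. Hence $P(s)=e^s[R(\rho_s)+W(\rho_s)]$.

The function $P$ is concave in $e^s$, so it is locally Lipschitz. Where it is differentiable, $P'(s)=e^sW(\rho_s)$. By \eqref{eq:weak} and $W\ge0$, we also have $P(s)\ge R(p)+W(p)$.

Fix $s<b$. Theorem~\ref{thm:align}(a), applied to $\rho_s$ with the fraction $e^{s-b}$, gives $\Delta_{e^{s-b}}(\rho_s)\le(b-s)W(\rho_s)$. Multiplying by $e^s$,
\[
P(b)-P(s)\le(b-s)\,e^sW(\rho_s).
\]
It follows that $\sigma(s):=[P(b)-P(s)]/(b-s)$ has a nonpositive derivative almost everywhere. So $\sigma$ is nonincreasing on $(0,b)$.

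Using $\rho_b$ in the minimum that defines $P(s)$ gives $P(b)-P(s)\ge(e^b-e^s)W(\rho_b)$. Comparing the limits of $\sigma$ at the two ends of $(0,b)$, we find
\[
e^bW(\rho_b)\le\frac{P(b)-R(p)-W(p)}{b}.
\]
Therefore
\[
R(\rho_b)+aW(\rho_b)=e^{-b}P(b)-bW(\rho_b)\ge e^{-b}[R(p)+W(p)].
\]
Taking the supremum over finite feasible $p$ proves $T(a)\ge e^{a-1}\epsdag$. The remaining claims follow from part (a). \qed

\subsection{Proof of Theorem~\ref{thm:equal}}

A positive log-concave density is continuous and has exponential tails, so $q$ is continuously differentiable. The symmetric matrix $M(p):=\nabla^2W(p)$ has nonpositive off-diagonal entries and positive row sums. It is therefore positive definite. Together with \eqref{eq:coercive}, this shows that $q$ is a diffeomorphism from $\mathbb R^d$ onto $\{y>0:\one^\top y<1\}$. Put $\rho_\beta(p):=q^{-1}(\beta q(p))$. As in \eqref{eq:deriv},
\begin{equation}\label{eq:grad}
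\nabla\Delta_\beta(p)=-M(p)\,(\rho_\beta(p)-p).
\end{equation}
Condition (ii) says exactly that $q(p+t\one)$ is a scalar multiple of $q(p)$ for all $p$ and $t$.

\emph{(i) implies (ii).} Under (i), $\nabla\Delta_\beta$ is parallel to $\nabla W=-q$. By \eqref{eq:grad}, all the points $\rho_\beta(p)$, $0<\beta<1$, lie on the straight line through $p$ with direction $M(p)^{-1}q(p)$.

Fix $z>0$ with $\one^\top z=1$, and consider the curve $\{q^{-1}(sz):0<s<1\}$. Applying the previous observation at points with $s$ close to one shows that the whole curve lies on one straight line. As $s\to1$, the curve leaves every compact set. Its price differences stay bounded, because $Q(\theta_i-\theta_j\ge p_i-p_j)\ge sz_i$. The straight line is therefore parallel to $\one$.

Total sales are strictly monotone along that straight line, and they take every value in $(0,1)$ on the curve. So the curve is the whole straight line. Every $p$ lies on such a curve, which proves (ii).

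\emph{(ii) implies (i).} Under (ii), $M\one$ is parallel to $q$, and $\rho_\beta(p)-p$ is a multiple of $\one$. Hence the gradients of $\Delta_\beta$ and of total sales $\one^\top q$ are parallel to $\nabla W$. Each level set of $W$ is a continuously differentiable graph over $\one^\perp$, so it is connected. Thus $\Delta_\beta$ and total sales are continuous functions of $W$. This proves (i). By continuity, the same functions describe every line that offers a nonempty subset of the products.

\emph{Common margin.} Let $p$ be a line with $W(p)>0$, and choose $t$ with $W(c+t\one)=W(p)$. Each customer could keep her choice under $p$ when prices become $c+t\one$. Hence
\[
W(c+t\one)\ge W(p)+R(p)-t\,\one^\top q(p).
\]
The two lines have equal total sales, so this says that $R(p)\le R(c+t\one)$. Equality requires almost all customers to make the same choice under both lines, which forces $p=c+t\one$. The two lines also have the same $\Psi_\lambda$. By Proposition~\ref{prop:planner} and \eqref{eq:split}, every optimal pair has $p^*=c+t^*\one$ with $t^*>0$. The classical optimum has a common margin for the same reason.

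\emph{Comparative statics.} Let $\pi(t)=R(c+t\one)$. By (ii), $\pi(t)$ is a constant multiple of $t\,q_1(c+t\one)$, which is strictly log-concave on $t>0$. The first-order condition for $G_\lambda(c+t\one)$ is $\pi(t^*)=\pi(t^*/\beta)$. So the classical margin, which maximizes $\pi$, lies strictly between $t^*$ and $t^*/\beta$.

At a larger radius, the multiplier gives some $\beta'\le\beta$. Suppose that its margin $t'$ exceeded $t^*$. Then $\pi(t')>\pi(t^*)=\pi(t^*/\beta)>\pi(t'/\beta')$, contradicting the first-order condition for $t'$.

Finally, if $W(p)\ge W(p^*)$, then the common margin $t$ associated with $p$ is at most $t^*$. Theorem~\ref{thm:align}(b) applies to $c+t\one$ and gives \eqref{eq:pareto} for $p$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

\emph{Part (a).} For $p\ge0$, let $q(p)=(1-\kappa p)_+^{1/\kappa}$, or $e^{-p}$ if $\kappa=0$. This demand is $\kappa$-concave. Direct integration gives $W=q^{1+\kappa}/(1+\kappa)$ and $\Delta_\beta=\ell W$ for $p\ge0$. Hence $\Psi_\lambda=\alpha(\lambda)W$ there. By \eqref{eq:split}, the robust price and its sales are positive. Proposition~\ref{prop:planner} then gives $R'(p^*)+\alpha(\lambda)W'(p^*)=0$. Since $W'(p^*)<0$, a small price cut raises $R+aW$ for any $a>\alpha(\lambda)$.

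\emph{Part (b).} Let $\theta$ be uniform on $[1,1+\eta]$, and let $\epsilon=(1-1/e)^2$. Then $1\le T(\alpha)\le H_\lambda\le1+\eta$ for all $\lambda$. As $\eta\to0$, the optimal $\beta$ tends to the maximizer of $\beta-\epsilon\beta/(1-\beta)$, which is $1/e$. By \eqref{eq:split} and $R+W\le1+\eta$, we get $R(p^*)\to1/e$ and $W(p^*)\to1-1/e$. Hence $[R(p^*)+\alpha W(p^*)]/T(\alpha)\to1-1/e$.

\emph{Part (c).} Let $\theta$ be $1$, $10$, or $20$, with probabilities $0.91$, $0.045$, and $0.045$, plus independent noise that is uniform on $[0,0.01]$. The price $1$ earns profit $1$, and every other price earns less. Let $\epsilon=1/2$.

Consider a price $0\le p\le1$. Nature can make a low-segment customer leave by raising her outside utility by at most $1.01-p$. Either the whole segment can be made to leave, or a mass $0.5/(1.01-p)$ of it can. Hence
\[
R_\epsilon(p)\le\max\Bigl\{0.09,\ p\Bigl(1-\frac{0.5}{1.01-p}\Bigr)\Bigr\}
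\le\max\bigl\{0.09,\ (\sqrt{1.01}-\sqrt{0.5})^2\bigr\}=0.09 .
\]
Negative prices guarantee no profit. At $p=5$ and $\lambda=1/3$, we have $p^\lambda=20$ and $W(5)-W(20)\ge0.9$. Thus $R_\epsilon(5)\ge0.4/3>0.09$, and every robust-optimal price exceeds $1$.

\emph{Part (d).} Let $\theta_1=1+0.9Z$ with $Z$ standard exponential. Let $\theta_2$ be independent and uniform on $[0,b]$, where $3\le b\le4$. For $b<4$, the classical firm offers product 1 at price $1$, because product 2 earns at most $b/4$. Buyers' welfare is then $0.9$.

By \eqref{eq:marginal}, the value of $R+\Psi_\lambda$ at sales $y\in(0,1]$ is
\[
y\,[1+0.9\alpha+0.9\log(1/y)]\quad\text{for product 1},
\qquad
b\,[y-(1+\beta)y^2/2]\quad\text{for product 2}.
\]
The first maximum is $1+0.9\alpha$. The second is $b/[2(1+\beta)]$, attained only at $y=1/(1+\beta)$. The inequality $\log(1/\beta)\ge2(1-\beta)/(1+\beta)$ gives $1+\alpha\le2/(1+\beta)$. So at $b=4$, product 2 is strictly better for every $\lambda$.

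The optimal $\beta$ for product 2 maximizes $b\beta/[2(1+\beta)]-\lambda\epsilon$. It tends to one as $\epsilon\to0$, uniformly in $b$. Fix $\epsilon<1$ so small that the resulting welfare $b/[2(1+\beta)^2]$ is below $0.6$ for all $b\in[3,4]$. The robust value of product 1 is attained, by Lemma~\ref{lem:exist}. Product 2 therefore has a strictly larger robust value at $b=4$, and by continuity also for $b$ slightly below $4$. \qed

\end{document}
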